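# Exact Multi-Objective Approximation Thresholds for Tractable Constraint Languages under the Small Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of Pareto sets for constraint problems with lists and a fixed number $k$ of linear objectives. Our results cover every finite constraint language whose single-objective problem is polynomial-time solvable.

To each language we assign a computable *width* $w\in\{1,2,\dots,\infty\}$, and every value occurs. If all objectives are minimized, then for every fixed $\varepsilon>0$ the Pareto set can be approximated within $\min(k,w)+\varepsilon$ in polynomial time. Assuming the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no ratio below $\min(k,w)$ is possible. So the approximation threshold is an integer, and the factor $k$ of the weighted-sum method is optimal precisely when $k\le w$.

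Under the same assumptions we determine all achievable vectors of approximation ratios when $k\le w$, and for isotonic labeling with any $k$. If $k\geq2$ and some objective is maximized, then languages of width 1 have an FPTAS, and the others admit no constant ratio.

## 1 Introduction

Many problems that are easy with one cost function become hard with two. With several objectives one looks for a small set of solutions that approximates the Pareto set. Papadimitriou and Yannakakis [PY00] proved that such a set of polynomial size exists for every ratio $1+\varepsilon$. They also showed that it can be computed efficiently for shortest paths and spanning trees, whereas two-objective minimum $s$-$t$ cut has no FPTAS unless $\mathrm P=\mathrm{NP}$. The complexity of the single-objective problem therefore does not determine the achievable ratio.

Glaßer, Reitwießner, Schmitz, and Witek [GRSW10] found a general translation. If weighted sums of $k$ minimization objectives can be optimized exactly, then the Pareto set can be approximated within $k+\varepsilon$. They showed that no such translation exists for maximization unless $\mathrm P=\mathrm{NP}$. They also asked for improvements of their translations or lower bounds on them, and pointed out that a problem may have a whole curve of incomparable best ratios. Bazgan, Ruzika, Thielen, and Vanderpooten [BRTV22] later determined the guarantees of weighted sums precisely. Their tightness results concern the solutions that weighted sums find, so they leave open what other algorithms can achieve on a given problem.

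We answer this question for a class that has a complete single-objective theory. An instance consists of variables over a finite domain, lists of allowed values, constraints from a fixed language $\Gamma$, and $k$ costs for each value of each variable. For $k=1$ this is the minimum cost homomorphism problem, whose tractable languages are known [Tak10, KŽ13]. Minimum weight closure, bipartite vertex cover, isotonic labeling, and $s$-$t$ vertex cut are of this form. For every tractable language we obtain matching upper and lower bounds. The results are organized as follows.

*Width* (Section 3): We define a computable parameter $w(\Gamma)$, the maximum length of a certain chain of gadgets. The main theorem states that the threshold for $k$ minimization objectives is $\min(k,w(\Gamma))$. Thus each additional objective costs one unit of approximation ratio until the width is reached, and further objectives cost nothing. Table 1 gives examples.

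*Lower Bounds* (Section 4): A chain of length $\ell$ shows that weighted sums are optimal for $\ell$ objectives. All lower bounds assume the Small Set Expansion Hypothesis (SSEH), which enters only through a theorem of Manurangsi [Man17].

*Upper Bounds* (Section 5): This is the main technical part, and it needs no hypothesis. We represent solutions as antichains of a partial order and round a linear program in $w$ stages. If the rounding does not stabilize, its stages form a chain of length $w+1$, which is impossible. Otherwise the instance splits into independent parts, in which all objectives can be balanced at once.

*Trade-Off Surfaces* (Section 6): For isotonic labeling with $d\le k$ levels we show, under SSEH and $\mathrm P\neq\mathrm{NP}$, that ratios $(\alpha_1,\dots,\alpha_k)$ are achievable exactly if the $d$ largest values $1/\alpha_i$ sum to at most 1.

We use several known ideas. The structure of tractable instances comes from [Tak10, KŽ10, KŽ13]. Lemma 5.1 is a version of the reduction to submodular minimization by Cohen, Cooper, and Jeavons [CCJ08], and the lattice of maximum antichains goes back to Dilworth [Dil60]. Threshold rounding has been applied to NP-hard single-objective homomorphism problems, with ratios that depend on the domain size [HMNR12, RRS19]. Guessing heavy parts and then rounding a basic solution is standard in multi-objective optimization [GRSZ14]. Bhangale, Kopparty, and Sachdeva [BKS15] branch on influential variables for simultaneous Max-CSPs. What is new here is the width, the staged rounding, and the proof that they match.

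## 2 Preliminaries

The number $k$ of objectives is a constant, and $\alpha=(\alpha_1,\dots,\alpha_k)$ denotes a vector of rationals $\alpha_i\ge1$. A scalar $r$ in place of $\alpha$ stands for $(r,\dots,r)$.

We use the solution notions of [GRSW10]. Let $\mathcal O$ be a problem with objectives $f_1,\dots,f_k$. A solution $s$ *$\alpha$-dominates* $b\in\mathbb N^k$ if $f_i(s)\le\alpha_ib_i$ for each minimized objective and $\alpha_if_i(s)\ge b_i$ for each maximized one.

- **$\mathrm D^\alpha$-$\mathcal O$:** Given an instance and $b\in\mathbb N^k$, return a solution that $\alpha$-dominates $b$, or correctly report that no solution 1-dominates $b$.
- **$\mathrm E^\alpha$-$\mathcal O$:** Given an instance, return a set of solutions such that the value of every solution is $\alpha$-dominated by a member of the set.

Polynomial-time solvability passes from $\mathrm E^\alpha$-$\mathcal O$ to $\mathrm D^\alpha$-$\mathcal O$, and from $\mathrm D^\alpha$-$\mathcal O$ to $\mathrm E^{(1+\varepsilon)\alpha}$-$\mathcal O$ with running time polynomial also in $1/\varepsilon$ [PY00], [GRSW10, Theorem 5.1]. So both notions have the same *threshold*
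$$\operatorname{thr}(\mathcal O)=\inf\{r\ge1\mid \mathrm D^r\text{-}\mathcal O\text{ is polynomial-time solvable}\}.$$
An *FPTAS* solves $\mathrm E^{1+\varepsilon}$-$\mathcal O$ in time polynomial in the input length and $1/\varepsilon$.

A *language* $\Gamma$ is a finite set of relations over a finite set $U$. A *$\Gamma$-instance* has a set $V$ of variables, a *list* contained in $U$ for each variable, and constraints that apply relations of $\Gamma$ to tuples of variables. A *solution* is a map $s\colon V\to U$ that respects the lists and the constraints. We write $S$ for the set of solutions. A *label* is a pair $(v,a)\in V\times U$, and $s$ *uses* it if $s(v)=a$. We often identify $s(v)$ with the label $(v,s(v))$.

**Definition 2.1** ($k$-Objective Constraint Optimization). ***$k$*-MIN$(\Gamma)$** $=(S,f,\le)$, *where instances are $\Gamma$-instances with a binary encoded cost $c(e)\in\mathbb N^k$ for each label $e$, and $f(s)=\sum_{v\in V}c(s(v))$.* ***$k$*-OPT$(\Gamma)$** *denotes any of the variants in which each objective is either minimized or maximized.*

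We call $\Gamma$ *tractable* if 1-MIN$(\Gamma)$ can be solved exactly in polynomial time. Equivalently, weighted sums for $k$-MIN$(\Gamma)$ can be minimized in polynomial time.

For a satisfiable instance, $\Lambda_v$ is the set of labels of $v$ that are used by some solution. Two such labels are *compatible* if some solution uses both, and otherwise they *conflict*. A binary relation is *definable* if it is the projection of the solution set of some $\Gamma$-instance to two distinct variables. Definable relations are closed under composition, inversion, and restriction of either coordinate to a subset of $U$.

The following theorem combines the dichotomy for conservative valued languages [KŽ13], proved for relations by Takhanov [Tak10], with Stages 1 and 2 of the algorithm in [KŽ10, Section 4].

**Theorem 2.2** ([KŽ10, KŽ13]). *If* 1-MIN$(\Gamma)$ *is not* NP*-hard, then every satisfiable $\Gamma$-instance has the following properties.*

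1. *A choice of one label from each $\Lambda_v$ is a solution if and only if the chosen labels are pairwise compatible.*
2. *There is a tournament $\lhd$ on each $\Lambda_v$ such that for all $s,s'\in S$ also $s\sqcap s'$ and $s\sqcup s'$ are solutions. Here $s\sqcap s'$ takes at each variable the $\lhd$-smaller of the two labels, and $s\sqcup s'$ takes the $\lhd$-larger one.*

SSEH [RS10] states that for every $\eta>0$ there is a $\delta>0$ such that the following is NP-hard. Given a regular weighted graph, distinguish the case that some set of a $\delta$ fraction of the vertices has edge expansion at most $\eta$ from the case that all such sets have expansion at least $1-\eta$. We need only one consequence, which is a form of a hardness assumption going back to Bansal and Khot [BK09].

**Theorem 2.3** ([Man17, Lemma 4]). *Assume SSEH and let $\varepsilon>0$. Given a hypergraph with nonempty hyperedges, it is* NP*-hard to distinguish the following cases.*

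- *There is a bisection of the vertices such that each side contains at least a $1/2-\varepsilon$ fraction of the hyperedges.*
- *Every set of at most half of the vertices contains at most an $\varepsilon$ fraction of the hyperedges.*

## 3 Width and the Classification

**Definition 3.1** (Width). *A* chain *of length $\ell\ge2$ consists of subsets of $U$*
$$A_1=\{M_1,R_1\},\qquad A_i=\{L_i,M_i,R_i\}\ \ (1<i<\ell),\qquad A_\ell=\{L_\ell,M_\ell\},$$
*where the elements named within each set are distinct, and of definable relations $Q_i\subseteq A_i\times A_{i+1}$ for $1\le i<\ell$ such that*

- $(R_i,L_{i+1})\notin Q_i$*, and*
- *every other pair of $A_i\times A_{i+1}$ lies in $Q_i$, with the possible exception of $(L_i,R_{i+1})$.*

*The* width *$w(\Gamma)$ is the supremum of the lengths of chains, and $w(\Gamma)=1$ if there is no chain.*

One may think of a path that has to be cut. The value $R_i$ says that position $i$ is reached from the start, $M_i$ that it is removed, and $L_i$ that it lies behind the cut. Every sequence that satisfies $Q_1,\dots,Q_{\ell-1}$ contains some $M_i$, and a single $M_i$ at any position suffices. Truncating a chain gives chains of all smaller lengths $\geq 2$.

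The width is computable. Definability of a relation is decidable by the correspondence between relations and polymorphisms [Gei68]. Chains are then walks in a finite digraph whose nodes are the ordered pairs and triples over $U$.

**Theorem 3.2.** *Let $\Gamma$ be tractable, $\mathcal O=k$-*MIN$(\Gamma)$*, and $\mu=\min(k,w(\Gamma))$.*

1. *For every $\varepsilon>0$, both $\mathrm D^{\mu+\varepsilon}$-$\mathcal O$ and $\mathrm E^{\mu+\varepsilon}$-$\mathcal O$ are polynomial-time solvable.*
2. *Assume SSEH. If the $\mu$ largest of the numbers $1/\alpha_1,\dots,1/\alpha_k$ have a sum greater than 1, then $\mathrm D^\alpha$-$\mathcal O$ is* NP*-hard.*

**Theorem 3.3.** *Let $\Gamma$ be tractable, $k\ge2$, and $\mathcal O=k$-*OPT$(\Gamma)$*.*

1. *If $w(\Gamma)=1$, then $\mathcal O$ has an FPTAS.*
2. *Assume SSEH. If $w(\Gamma)\ge2$ and some objective is maximized, then $\mathrm D^\alpha$-$\mathcal O$ is* NP*-hard for every $\alpha$.*

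The second parts are proved in Section 4 and the first parts in Section 5. For $k\le w(\Gamma)$, Theorem 3.2.1 is the known weighted-sum bound, which we recall in vector form (cf. [GRSW10, BRTV22]).

**Proposition 3.4.** *If $\Gamma$ is tractable and $\sum_i1/\alpha_i\le1$, then $\mathrm D^\alpha$-$k$-*MIN$(\Gamma)$ *is polynomial-time solvable.*

*Proof.* Delete from the lists each label $e$ such that $c_i(e)>0$ and $b_i=0$ for some $i$. Then minimize $\sum_{i:\,b_i>0}f_i/(\alpha_ib_i)$. If some solution 1-dominates $b$, the minimum is at most 1. Hence every summand is at most 1. ∎

**Corollary 3.5.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Let $\Gamma$ be tractable and $\mathcal O=k$-*MIN$(\Gamma)$*.*

1. $\operatorname{thr}(\mathcal O)=\min(k,w(\Gamma))$.
2. *If $k\le w(\Gamma)$, then $\mathrm D^\alpha$-$\mathcal O$ is polynomial-time solvable if and only if $\sum_i1/\alpha_i\le1$.*
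3. *If $k=2$, then either $\mathcal O$ has an FPTAS, or its achievable ratios are exactly those with $(\alpha_1-1)(\alpha_2-1)\ge1$.*

| Problem | Language | Width | Threshold |
|---|---|---|---|
| permutation constraints | graphs of permutations of $U$ | $1$ | $1$ (FPTAS) |
| closure, bipartite vertex cover | $\le$ on $\{1,2\}$ | $2$ | $\min(k,2)$ |
| isotonic labeling with $d$ levels | $\le$ on $\{1,\dots,d\}$ | $d$ | $\min(k,d)$ |
| $s$-$t$ vertex cut | $\{L,M,R\}^2\setminus\{(L,R),(R,L)\}$ | $\infty$ | $k$ |

Table 1: Examples for $k$ minimization objectives. The lower bounds assume SSEH and $\mathrm P\ne\mathrm{NP}$.

In the first row, propagation solves the single-objective problem. Every definable relation is a product or a partial bijection, so there is no chain. The other three languages are closed under minimum and maximum for a linear order, and hence tractable by a minimum cut computation. The relation in the last row can serve as every $Q_i$. The widths in the middle rows are computed in Section 6.

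**Further research:** Our results say nothing about languages whose single-objective problem is NP-hard but approximable. It would be interesting to know whether their thresholds become integers once $k$ is large.

## 4 Lower Bounds

We first bring Theorem 2.3 into a convenient form. Let $\sim$ be a reflexive symmetric relation on a finite set $X$. Two subsets $Y,Y'\subseteq X$ *touch* if $x\sim x'$ for some $x\in Y$ and $x'\in Y'$. The *density* of $Y$ is $|Y|/|X|$.

**Lemma 4.1.** *Assume SSEH. Let $\lambda_1,\dots,\lambda_\ell$ be positive rationals with sum 1, and let $\varepsilon>0$. Given $(X,\sim)$, it is* NP*-hard to distinguish the following cases.*

- Yes: *There are sets $X_1,\dots,X_\ell\subseteq X$, no two of which touch, such that $X_i$ has density at least $\lambda_i-\varepsilon$.*
- No: *Any two sets of density at least $\varepsilon$ touch.*

*Proof.* Choose $q$ with $2^{-q}\le\varepsilon/2$, and let $\varepsilon_0=\min(\varepsilon,1)/(4q)$. Apply Theorem 2.3 with $\varepsilon_0/2$. Let $Z$ be the set of hyperedges, and call two hyperedges related if they intersect. In the first case, $Z$ has two subsets of density at least $1/2-\varepsilon_0$ that do not touch. In the second case, every subset of density at least $\varepsilon_0$ covers more than half of the vertices, so any two such subsets touch.

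Let $X=Z^q$, where two tuples are related if they are related in every coordinate.

In the first case we obtain $2^q$ product sets, no two of which touch. Each has density at least $(1/2-\varepsilon_0)^q\ge2^{-q}(1-2q\varepsilon_0)$. Let $X_i$ be the union of $\lfloor\lambda_i2^q\rfloor$ of them, using different ones for different $i$. Its density is at least $\lambda_i-2^{-q}-2q\varepsilon_0\ge\lambda_i-\varepsilon$.

In the second case we show by induction on $j$ that any two subsets of $Z^j$ of density at least $j\varepsilon_0$ touch. For such a subset, the first coordinates whose fiber has density at least $(j-1)\varepsilon_0$ form a set of density at least $\varepsilon_0$. So for two such subsets we find related first coordinates with large fibers, and these fibers touch by induction. Finally, $q\varepsilon_0\le\varepsilon$. ∎

*Proof of Theorem 3.2.2.* The condition implies $\mu\ge2$. Put $\ell=\mu$, fix a chain of length $\ell$, and number the objectives such that $\sum_{i\le\ell}1/\alpha_i>1$. Choose positive rationals $\lambda_i<1/\alpha_i$ with $\sum_{i\le\ell}\lambda_i=1$. Choose a rational $\varepsilon>0$ such that $\alpha_i(\lambda_i+\ell\varepsilon)<1-2\varepsilon$ for all $i\le\ell$.

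Given $(X,\sim)$ from Lemma 4.1, create a variable $v_{i,x}$ with list $A_i$ for each $i\le\ell$ and $x\in X$. Whenever $x\sim x'$ and $i<\ell$, impose $Q_i$ on $(v_{i,x},v_{i+1,x'})$ by a fresh copy of its defining instance. For $i\le\ell$, objective $i$ counts the $x$ with $v_{i,x}=M_i$. All other costs are zero. Set $b_i=\lfloor(\lambda_i+\ell\varepsilon)|X|\rfloor$ for $i\le\ell$, and $b_i=0$ otherwise.

Consider the Yes case. For $x\in X_j$, give $v_{i,x}$ the value $R_i$ if $i<j$, the value $M_i$ if $i=j$, and the value $L_i$ if $i>j$. For $x$ outside all $X_j$, give every $v_{i,x}$ the value $M_i$. Two related elements lie in the same $X_j$, or one of them lies outside all $X_j$. So each constrained pair has the form $(R_i,R_{i+1})$ or $(L_i,L_{i+1})$, or it contains $M_i$ or $M_{i+1}$. All these pairs belong to $Q_i$, and the assignment extends to a solution. For $i\le \ell$, objective $i$ has value $|X|-\sum_{j\ne i}|X_j|\le b_i$. Hence $\mathrm D^\alpha$ returns a solution with
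$$f_i<(1-2\varepsilon)|X|\qquad\text{for all }i\le\ell.\tag{1}$$

In the No case, no solution satisfies (1). Suppose one does. Then in each layer $i$ the elements with value $L_i$ or $R_i$ have density greater than $2\varepsilon$. In layer 1 they all have value $R_1$. If $R_i$ occurs with density at least $\varepsilon$, then $L_{i+1}$ occurs with density less than $\varepsilon$, because the two sets cannot touch. So $R_{i+1}$ occurs with density at least $\varepsilon$. By induction the value $R_\ell$ occurs in layer $\ell$, but $A_\ell$ has no such value. ∎

*Proof of Theorem 3.3.2.* Let objective 1 be maximized, and let $r=\max(\alpha_1,\alpha_2)$. Use the same construction with $\ell=2$, $\lambda_2=\lambda=1/(4r)$, $\lambda_1=1-\lambda$, and $\varepsilon=\lambda/(2r)$. Objective 1 now counts the values $R_1$ in layer 1. Objective 2 counts the values $L_2$ in layer 2 if it is maximized, and the values $M_2$ if it is minimized. The remaining objectives are zero.

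In the Yes case, the solution above has $R_1$ with density at least $\lambda-\varepsilon$, has $L_2$ with density at least $1-\lambda-\varepsilon$, and has $M_2$ with density at most $\lambda+\varepsilon$. Take the corresponding counts as $b$, rounding lower bounds up and upper bounds down. We have
$$(1-\lambda-\varepsilon)/r\ge(\lambda-\varepsilon)/r\ge\varepsilon\qquad\text{and}\qquad r(\lambda+\varepsilon)\le1-\varepsilon.$$
So in any solution that $\alpha$-dominates $b$, both $R_1$ and $L_2$ occur with density at least $\varepsilon$. The No case has no such solution. ∎

**Further research:** Any proof of the NP-hardness in Lemma 4.1 would remove SSEH from all our results. Constant-factor NP-hardness has recently been announced for uniform sparsest cut [Ope26] and, building on it, for minimum bisection [Bon26]. We do not use these results.

## 5 Upper Bounds

Fix a tractable language $\Gamma$. If $\mathrm P=\mathrm{NP}$, then $\mathrm D^1$-$\mathcal O$ is polynomial-time solvable [GRSW10, Theorem 3.2] and all our upper bounds follow. So we may assume that Theorem 2.2 applies.

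We consider satisfiable instances with at least one variable, and only labels in $\bigcup_v\Lambda_v$. The sets $\Lambda_v$ and the compatible pairs can be computed in polynomial time by shrinking lists and calling the single-objective algorithm.

### 5.1 Solutions as Antichains

An orientation of a graph is *quasi-transitive* if $e\to e'\to e''$ implies that $e$ and $e''$ are adjacent. Every graph with a quasi-transitive orientation has a transitive orientation [GH62], and the latter can be found in polynomial time [Gol80].

**Lemma 5.1.** *One can compute in polynomial time a strict partial order $<$ on the labels such that two distinct labels are comparable if and only if they conflict.*

*Proof.* Let $e\in\Lambda_u$ and $e'\in\Lambda_v$ conflict, where $u=v$ is allowed. Let $s$ use $e$ and let $s'$ use $e'$. Then $s'(u)\ne e$ and $s(v)\ne e'$, and
$$e\lhd s'(u)\iff s(v)\lhd e',$$
since otherwise $s\sqcap s'$ or $s\sqcup s'$ would use both labels. The left side does not depend on $s$, and the right side does not depend on $s'$. So the truth value depends only on $(e,e')$. Orient $e\to e'$ if it is true. Exchanging $e$ and $e'$ negates the condition, so this orients the conflict graph.

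Suppose $e\to e'\to e''$ with $e'\in\Lambda_v$. If a solution $s$ used both $e$ and $e''$, the first arc would give $s(v)\lhd e'$ and the second would give $e'\lhd s(v)$. So $e$ and $e''$ conflict. The orientation is therefore quasi-transitive. ∎

Each $\Lambda_v$ is now linearly ordered, with least label $\bot_v$ and greatest label $\top_v$. By Theorem 2.2.1, the solutions are exactly the antichains that meet every $\Lambda_v$. We write $s\le s'$ if $s(v)\le s'(v)$ for all $v$.

For $e\in\Lambda_v$ define the *events*
$$e^-=\{s\in S\mid s(v)\ge e\},\qquad e^+=\{s\in S\mid s(v)>e\}.$$
A solution uses $e$ if and only if it lies in $e^-\setminus e^+$. Let $\mathcal E$ be the collection of these subsets of $S$. It contains $S$ and $\emptyset$, and inclusions between its members can be read off from the compatible pairs. Moreover,
$$e<e'\implies (e')^-\subseteq e^+,\tag{2}$$
because a solution in $(e')^-\setminus e^+$ would use two comparable labels.

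A *filter* is a family $F\subseteq\mathcal E$ that contains $S$, does not contain $\emptyset$, and is closed under supersets within $\mathcal E$.

**Lemma 5.2.** *For each filter $F$ there is a solution $s_F$ with $F=\{p\in\mathcal E\mid s_F\in p\}$. If $F\subseteq F'$, then $s_F\le s_{F'}$.*

*Proof.* Let $s_F(v)$ be the greatest $e\in\Lambda_v$ with $e^-\in F$. Then $s_F(v)^+\notin F$, since this event is empty or is the lower event of the next label. If $s_F(u)<s_F(v)$ for some $u,v$, then (2) would give $s_F(u)^+\in F$. So $s_F$ is an antichain and hence a solution. The remaining claims follow from closure under supersets. ∎

The filters $\{S\}$ and $\mathcal E\setminus\{\emptyset\}$ show that all the labels $\bot_v$ form a solution, and so do all the labels $\top_v$.

A *fractional solution* is a map $t\colon\mathcal E\to[0,1]$ with $t(S)=0$, $t(\emptyset)=1$, and $t(p)\ge t(q)$ whenever $p\subseteq q$. Its *masses* are $y(e)=t(e^+)-t(e^-)$, and we put $c(y)=\sum_ey(e)c(e)$. These conditions form a linear program of polynomial size. Every solution $s$ yields a fractional solution, with $t(p)=0$ if $s\in p$ and $t(p)=1$ otherwise.

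Conversely, for $\theta\in[0,1)$ the filter $\{p\mid t(p)\le\theta\}$ defines a *level solution* of $t$. It uses $e$ if and only if $t(e^-)\le\theta<t(e^+)$. So for uniform $\theta$ it uses $e$ with probability $y(e)$, and it never uses a label of mass zero. There are at most $|\mathcal E|$ level solutions.

### 5.2 Clusters

For the rest of Section 5, let $w=w(\Gamma)$ be finite.

Some label of $u$ lies below some label of $v$ if and only if $\bot_u<\top_v$. We call distinct variables $u,v$ *tied* if $\bot_u<\top_v$ and $\bot_v<\top_u$. A pair of labels $e<e'$ is *loose* if its two variables are distinct and not tied.

**Lemma 5.3.** *If $u$ and $x$ are both tied to $v$, where $u=x$ is allowed, then no label of $v$ is compatible with both $\top_u$ and $\bot_x$.*

*Proof.* Suppose $h\in\Lambda_v$ is such a label. Since $\bot_v<\top_u$ and $\bot_x<\top_v$, the set $A=\{\bot_v,h,\top_v\}$ has three elements. For $z\in\{u,x\}$, let $T_z$ consist of the pairs in $A^2$ whose entries are both compatible with $\bot_z$ or both compatible with $\top_z$. This relation is definable. Note that $\bot_v$ is compatible with $\bot_z$ but not with $\top_z$, and that the reverse holds for $\top_v$.

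If $u=x$, then $T_u=A^2\setminus\{(\bot_v,\top_v),(\top_v,\bot_v)\}$. With $R_i=\bot_v$, $M_i=h$, and $L_i=\top_v$, this relation gives chains of every length, contradicting $w<\infty$.

Let $u\ne x$. By the case just treated, $h$ is compatible with neither $\bot_u$ nor $\top_x$. So $T_u$ is the equivalence relation with classes $\{\bot_v\},\{h,\top_v\}$, and $T_x$ is the one with classes $\{\bot_v,h\},\{\top_v\}$. Applying first $T_u$ and then $T_x$ gives $A^2\setminus\{(\bot_v,\top_v)\}$. This again yields chains of every length. ∎

To *pin* a variable means to replace its list by a single value. A variable is *fixed* if $|\Lambda_v|=1$. The label of a fixed variable conflicts with no label, so a fixed variable is tied to no variable.

**Lemma 5.4.** *Being equal or tied is an equivalence relation on $V$. Call its classes* clusters*. If a variable $v$ that is not fixed is pinned to a label in $\Lambda_v$, then $\Lambda_u$ shrinks for every $u$ in the cluster of $v$.*

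*Proof.* Let $u\ne x$ be tied to $v$ but not to each other, say $\bot_x\not<\top_u$. We cannot have $\top_u<\bot_x$ either, since $\bot_u$ and $\bot_x$ are compatible. So some solution uses both $\top_u$ and $\bot_x$. Its label at $v$ contradicts Lemma 5.3. This proves transitivity.

By the case $u=x$ of Lemma 5.3, pinning $v$ removes $\bot_u$ or $\top_u$ for every $u$ tied to $v$. It also shrinks $\Lambda_v$. ∎

### 5.3 Rounding in Stages

The next lemma removes all interaction between different clusters, at the cost of a factor of $w$ on each label.

**Lemma 5.5.** *Given a rational fractional solution with masses $y$, one can compute in polynomial time a fractional solution with masses $z$ such that*

1. *$z(e)\le w\,y(e)$ for every label $e$, and*
2. *no loose pair consists of two labels of positive $z$-mass.*

*Proof.* Let $t$ be the given fractional solution. Form a digraph on $\mathcal E$. It has a *label arc* $e^-\to e^+$ of length $y(e)$ for each label $e$, and an arc $p\to q$ of length 0 whenever $p\subseteq q$. Along any path, $t$ increases by at most the length of the path.

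*The stages.* Let $F_0=\{S\}$, and for $j=0,\dots,w-1$ define
$$N_j=\{p\in\mathcal E\mid \operatorname{dist}(F_j,p)<1/w\},$$
$$F_{j+1}=F_j\cup\{p\in\mathcal E\mid p\supseteq e^+\text{ for some loose pair }e<e'\text{ with }(e')^-\in N_j\}.$$
All these families are closed under supersets, and (2) gives $F_j\subseteq F_{j+1}\subseteq N_j$. By induction, $t\le j/w$ on $F_j$ and $t<(j+1)/w\le1$ on $N_j$. So none of them contains $\emptyset$, and all are filters. Put $\sigma_j=s_{F_j}$ and $\rho_j=s_{N_j}$. Both sequences are nondecreasing, and $\sigma_{j+1}\le\rho_j$.

We claim that $F_w=F_{w-1}$. Granting this, define
$$t'(p)=\min\{1,\ w\cdot\operatorname{dist}(F_{w-1},p)\}.$$
We have $t'(S)=0$, and $t'(\emptyset)=1$ because $\emptyset\notin N_{w-1}$. The arcs of length 0 show that $t'$ is a fractional solution. The label arcs show that its masses satisfy $z\le wy$.

Let $e<e'$ be loose with $z(e')>0$. Then $t'((e')^-)<1$, so $(e')^-\in N_{w-1}$. Hence $e^+\in F_w=F_{w-1}$, and $z(e)=0$. This proves the lemma, subject to the claim.

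To prove the claim, suppose that $F_w\ne F_{w-1}$. We construct a chain of length $w+1$, with positions $0,\dots,w$.

*Tracing the stages backwards.* A *link of stage $j$* is a loose pair $e_j<e_j'$ with $(e_j')^-\in N_{j-1}$ and $e_j^+\notin F_{j-1}$. By assumption there is a link of stage $w$.

Suppose that a link of stage $j+1$ has been chosen, where $0\le j<w$. By (2), the event $(e_{j+1}')^-$ is not in $F_j$. Choose a path $P_j$ of length less than $1/w$ from $F_j$ to this event, such that only its first node lies in $F_j$. All its nodes lie in $N_j$. Its first arc leaves a filter, so it is a label arc $g_j^-\to g_j^+$, and $\sigma_j$ uses $g_j$.

If $j\ge1$, then $g_j^-\notin F_{j-1}$. Otherwise $P_j$ would show that $(e'_{j+1})^-\in N_{j-1}$, and hence $e_{j+1}^+\in F_j$. So $g_j^-\in F_j\setminus F_{j-1}$. By the definition of $F_j$, there is a loose pair $e_j<e_j'$ with
$$(e_j')^-\in N_{j-1}\qquad\text{and}\qquad e_j^+\subseteq g_j^-.$$
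The inclusion implies $e_j^+\notin F_{j-1}$, so this pair is a link of stage $j$. Continuing downwards, we obtain links of all stages and paths $P_0,\dots,P_{w-1}$.

*The sets of the chain.* For $j<w$, let $x_j$ be the variable of $g_j$. Let $x_w$ be the variable of $e_w$. Define
$$L_j=\sigma_{j-1}(x_j)\ \ (j\ge1),\qquad M_j=\sigma_j(x_j),\qquad R_j=\rho_j(x_j)\ \ (j<w),$$
and let $A_j$ be the set of these values. For $j<w$ we have $R_j>M_j=g_j$, because $g_j^+\in N_j$. For $j\ge1$,
$$\text{every solution }s'\in e_j^+\text{ satisfies }s'(x_j)>L_j.\tag{3}$$
For $j<w$ this follows from $e_j^+\subseteq g_j^-$ and $\sigma_{j-1}\notin g_j^-$. For $j=w$ it follows from $\sigma_{w-1}\notin e_w^+$. Since $\sigma_j\in e_j^+$, we obtain $M_j>L_j$. So the values in each $A_j$ are distinct.

*The relations of the chain.* Fix $j<w$. Let $u$ be the variable of $e'_{j+1}$ and $v$ the variable of $e_{j+1}$. Let $Q_j\subseteq A_j\times A_{j+1}$ consist of the pairs $(s(x_j),s'(x_{j+1}))$, where $s$ and $s'$ are solutions such that

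- (a) $s$ uses none of the labels of the label arcs of $P_j$ after the first arc, and
- (b) $s(u)$ and $s'(v)$ are compatible.

This relation is definable. Take one copy of the instance for $s$, with the labels in (a) deleted from its lists, and one copy for $s'$. Add a third copy that shares $u$ with the first and $v$ with the second.

We first show that $(R_j,L_{j+1})\notin Q_j$. Let $s,s'$ satisfy (a) and (b), with $s(x_j)=R_j$. Then $s\in g_j^+$. By (a), $s$ lies in every later node of $P_j$, so $s(u)\ge e'_{j+1}>e_{j+1}$. By (b), $s'(v)>e_{j+1}$. Now (3) gives $s'(x_{j+1})>L_{j+1}$.

For the other pairs, take $s\in\{\sigma_{j-1},\sigma_j,\rho_j\}$ and $s'\in\{\sigma_j,\sigma_{j+1},\rho_{j+1}\}$, as far as these are defined, with $(s,s')\ne(\rho_j,\sigma_j)$. These choices produce all remaining pairs of $A_j\times A_{j+1}$.

Condition (a) holds for $\sigma_{j-1}$ and $\sigma_j$, because the tails of the arcs in question lie outside $F_j$. It holds for $\rho_j$, because their heads lie in $N_j$.

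For (b), recall that $u$ and $v$ are not tied and that $e_{j+1}<e'_{j+1}$. So no label of $u$ lies below a label of $v$, and (b) can fail only if $s'(v)<s(u)$. If $s\le s'$, this would give $s(v)<s(u)$, which is impossible. The only remaining choice is $(s,s')=(\rho_j,\sigma_{j+1})$. Here $\sigma_{j+1}(v)<\rho_j(u)$ would be a loose pair with $\rho_j(u)^-\in N_j$. Then $\sigma_{j+1}(v)^+\in F_{j+1}$, which contradicts the definition of $\sigma_{j+1}$.

Thus $Q_j$ contains all pairs except $(R_j,L_{j+1})$. We have found a chain of length $w+1$, a contradiction. ∎

### 5.4 Balancing the Objectives

*Proof of Theorem 3.2.1.* By Proposition 3.4 and the relation between $\mathrm D$ and $\mathrm E$, it suffices to solve $\mathrm D^{w+\varepsilon}$-$\mathcal O$ for finite $w$. Choose a rational $\gamma\in(0,1)$ with $w/(1-\gamma)+k\gamma\le w+\varepsilon$, and put $\eta=\gamma^2/w$.

On input $b$, delete each label $e$ such that $c_i(e)>0$ and $b_i=0$ for some $i$. Define the *weight* of a label as $\hat c(e)=\sum_{i:\,b_i>0}c_i(e)/b_i$, and extend it additively to partial assignments. Call a cluster *free* if it is not a single fixed variable.

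The algorithm tries all sequences of at most $k|U|/\eta$ pinnings. For each resulting satisfiable instance it computes the order of Lemma 5.1 and the clusters, and then attempts the following steps.

1. Find a fractional solution whose masses satisfy $c(y)\le b$ and $\sum_{v\in K}\sum_{e\in\Lambda_v}y(e)\hat c(e)\le\eta$ for every free cluster $K$.
2. Compute $z$ by Lemma 5.5. The *options* of a free cluster $K$ are those restrictions to $K$ of level solutions of $z$ that have weight at most $\gamma$.
3. By linear programming, choose a probability distribution on the options of each free cluster such that the expected total cost, including the fixed variables, is at most $wb/(1-\gamma)$. Take a basic solution.
4. In each free cluster select an option of positive probability.

The algorithm returns a solution that $(w+\varepsilon)$-dominates $b$ if it finds one. Otherwise it reports that no solution 1-dominates $b$. Its running time is polynomial for fixed $\Gamma,k,\varepsilon$.

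Let $s^*$ be a solution with $f(s^*)\le b$, so that $\hat c(s^*)\le k$. We show that the algorithm succeeds.

*Step 1 is feasible for some sequence of pinnings.* As long as $s^*$ has weight greater than $\eta$ on some free cluster, pin one variable of that cluster to its value in $s^*$, and recompute the order and the clusters. By Lemma 5.4, each pinning decreases
$$\sum_{v\in V}|\Lambda_v|\,\hat c(s^*(v))$$
by more than $\eta$. This quantity is nonnegative and initially at most $k|U|$. So the process stops after at most $k|U|/\eta$ pinnings, and then $s^*$ itself is feasible in Step 1.

*Step 3 is feasible.* A random level solution of $z$ has expected cost $c(z)\le wb$. Its expected weight on a free cluster is at most $w\eta=\gamma^2$. By Markov's inequality, its restriction to the cluster is an option with probability at least $1-\gamma$. Condition on this event separately for each cluster. Every expected cost then grows by a factor of at most $1/(1-\gamma)$.

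*Step 4 yields a solution.* The labels selected within one cluster come from a common solution, so they are compatible. Labels selected in different clusters have positive $z$-mass. If two of them were comparable, they would form a loose pair, contrary to Lemma 5.5. So the selected labels form an antichain.

*The cost is small.* The program in Step 3 has one equation per free cluster and $k$ further constraints. Hence a basic solution has more than one option of positive probability in at most $k$ clusters. Every option costs at most $\gamma b_i$ in objective $i$. Therefore
$$f_i\le\frac{wb_i}{1-\gamma}+k\gamma b_i\le(w+\varepsilon)b_i.\qquad∎$$

### 5.5 Width One

*Proof of Theorem 3.3.1.* Suppose there is a loose pair, with its lower label at $v$ and its upper label at $u$. Then $(\top_u,\bot_v)$ is the only conflicting pair in $\{\bot_u,\top_u\}\times\{\bot_v,\top_v\}$. This is a chain of length 2, contradicting $w=1$. So labels in different clusters never conflict, and $S$ is the product of its projections to the clusters.

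It follows that $f(S)$ is the Minkowski sum of the sets of values of the clusters. For a cluster $K$ that is not a single fixed variable, choose $v\in K$. The set of values of $K$ is the union, over $e\in\Lambda_v$, of its sets of values after pinning $v$ to $e$. Pinning preserves the product structure between $K$ and $V\setminus K$, so $K$ is a union of clusters of the pinned instance, and we can recurse.

By Lemma 5.4, every variable of $K$ loses a label at each level of the recursion. So the depth is less than $|U|$, and each branching has at most $|U|$ alternatives. We obtain an expression for $f(S)$ that is built from single cost vectors by $n'=O(|V|)$ binary unions and Minkowski sums.

Let $\varepsilon\le1$. Evaluate the expression bottom-up. After each operation keep one partial solution per cell of a geometric grid with ratio $1+\varepsilon/(2n')$, treating the value 0 as a cell of its own in each coordinate. The number of cells is polynomial in the input length and $1/\varepsilon$. Every value in $f(S)$ is then matched by a retained solution within the factor $(1+\varepsilon/(2n'))^{n'}\le1+\varepsilon$, in both directions and in each coordinate. This is an FPTAS for every choice of optimization directions. ∎

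**Further research:** The exponent of the running time in Section 5.4 grows with $1/\varepsilon$. We do not know whether this is necessary for $2\le w<k$.

## 6 Trade-Off Surfaces

For $k\le w$, Corollary 3.5 describes all achievable ratio vectors. We now do the same for arbitrary $k$, for a family of languages that has a member of each finite width $d\ge2$.

**Definition 6.1** ($k$-Objective Isotonic Labeling). ***$k$*-ISO$_d$** $=k$-MIN$(\Gamma_d)$, *where $d\ge2$ and $\Gamma_d$ consists of the relation $\le$ on $\{1,\dots,d\}$.*

For an instance, let $\preceq$ be the reflexive and transitive closure of its constraints. A *ladder* is a sequence of labels $(v_1,1),\dots,(v_d,d)$ with $v_1\preceq\dots\preceq v_d$.

**Lemma 6.2.** *Every solution uses a label of every ladder. An instance is unsatisfiable if and only if some ladder consists of labels that are missing from the lists. Moreover, $w(\Gamma_d)=d$.*

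*Proof.* A solution that avoids a ladder satisfies $s(v_i)>i$ for all $i$, by induction. This is impossible for $i=d$.

Conversely, suppose no ladder consists of missing labels. Let $s(v)$ be the least $a$ for which there are no missing labels $(v_1,1),\dots,(v_a,a)$ with $v_1\preceq\dots\preceq v_a\preceq v$. Then $s$ is monotone. Also $s(v)$ is in the list of $v$, since otherwise a sequence of length $s(v)-1$ could be extended by $v$. So $s$ is a solution.

The values $L_i=i-1$, $M_i=i$, $R_i=i+1$ with the relation $\le$ form a chain of length $d$. Now take any chain of length $\ell$, and join the defining instances of its relations along a path. Deleting the $\ell$ labels with values $M_i$ makes this instance unsatisfiable, while deleting a proper subset of them does not. By the criterion just proved, deleting at most $d$ of them already makes it unsatisfiable. Hence $\ell\le d$. ∎

**Theorem 6.3.** *Let $\mathcal O=k$-*ISO$_d$*. If the $\min(k,d)$ largest of the numbers $1/\alpha_i$ have sum at most 1, then $\mathrm D^\alpha$-$\mathcal O$ is polynomial-time solvable. Otherwise it is* NP*-hard, assuming SSEH.*

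*Proof.* Hardness follows from Theorem 3.2.2, and the algorithm for $k\le d$ from Proposition 3.4. Let $k>d$. Write $\beta_i=1/\alpha_i$, assume $\beta_1\ge\dots\ge\beta_k$, and put $\tau=\beta_d$.

Find a fractional solution as in Section 5.1 whose masses satisfy $c(y)\le b$. If there is none, no solution 1-dominates $b$. Labels outside $\bigcup_v\Lambda_v$ get mass 0. Since $y$ is an average of solutions, every ladder has total mass at least 1.

Suppose first that $d\tau=1$. Then all $\beta_i\le\tau$. By Lemma 6.2 we find a solution $s$ that uses only labels of mass at least $\tau$. It satisfies $\beta_if_i(s)\le c_i(y)\le b_i$.

Now let $d\tau<1$, and put $y'=\max(y-\tau,0)$. Define
$$g(v,0)=0,\qquad g(v,a)=\min_{u\preceq v}\bigl(g(u,a-1)+y'(u,a)\bigr).$$
Thus $g(v,a)$ is the least $y'$-mass of a sequence $(v_1,1),\dots,(v_a,a)$ with $v_1\preceq\dots\preceq v_a\preceq v$. It follows that $g(v,d)\ge1-d\tau$, that $0\le g(v,a)-g(v,a-1)\le y'(v,a)$, and that $g(v,a)\le g(u,a)$ for $u\preceq v$.

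For $\theta\in[0,1-d\tau)$, let $s_\theta(v)$ be the least $a$ with $g(v,a)>\theta$. This assignment is monotone and uses only labels with $y'>0$, so it is a solution. For uniform $\theta$ it uses a label $e$ with probability at most $y'(e)/(1-d\tau)$.

Let $J=\{i\mid\beta_i>\tau\text{ and }c_i(y')>0\}$. Then $J\subseteq\{1,\dots,d\}$, and
$$\mathbb E_\theta\sum_{i\in J}(\beta_i-\tau)\frac{f_i(s_\theta)}{c_i(y')}\le\frac{\sum_{i\le d}(\beta_i-\tau)}{1-d\tau}\le1.$$
So one of the polynomially many solutions $s=s_\theta$ satisfies $(\beta_i-\tau)f_i(s)\le c_i(y')$ for all $i\in J$. The inequality also holds for $i\notin J$, because then $\beta_i\le\tau$ or $f_i(s)=0$.

Finally, $y=y'+\tau$ on the labels of $s$, and $y\ge y'$ on all labels. Therefore
$$\beta_if_i(s)\le c_i(y')+\tau f_i(s)\le c_i(y)\le b_i\qquad\text{for all }i.\qquad∎$$

For example, under SSEH and $\mathrm P\ne\mathrm{NP}$, the achievable ratios for $k$-objective bipartite vertex cover with $k\geq 2$ are exactly those with $1/\alpha_i+1/\alpha_j\le1$ for all $i\ne j$. So one objective can be approximated within $1+\delta$ while all the others are approximated within $1+1/\delta$, for $0<\delta\le1$ and any fixed number of objectives.

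**Further research:** For a general tractable language with $2\le w<k$, Theorem 3.2 locates the point where the trade-off surface meets the diagonal and gives a necessary condition elsewhere. We have not determined the rest of this surface. It may depend on more than the width.

## References

[BK09] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings 50th FOCS*, 2009.

[BKS15] A. Bhangale, S. Kopparty, and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. In *Proceedings 42nd ICALP*, 2015. arXiv:1407.7759.

[Bon26] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[BRTV22] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory of Computing Systems*, 66, 2022. arXiv:1908.01181.

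[CCJ08] D. A. Cohen, M. C. Cooper, and P. G. Jeavons. Generalising submodularity and Horn clauses: Tractable optimization problems defined by tournament pair multimorphisms. *Theoretical Computer Science*, 401, 2008.

[Dil60] R. P. Dilworth. Some combinatorial problems on partially ordered sets. In *Proceedings of Symposia in Applied Mathematics*, volume 10, 1960.

[Gei68] D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27, 1968.

[GH62] A. Ghouila-Houri. Caractérisation des graphes non orientés dont on peut orienter les arêtes de manière à obtenir le graphe d'une relation d'ordre. *Comptes Rendus de l'Académie des Sciences*, 254, 1962.

[Gol80] M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[GRSW10] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek. Hardness and approximability in multi-objective optimization. Technical Report TR10-031, Electronic Colloquium on Computational Complexity, 2010.

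[GRSZ14] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146, 2014.

[HMNR12] P. Hell, M. Mastrolilli, M. M. Nevisi, and A. Rafiey. Approximation of minimum cost homomorphisms. In *Proceedings 20th ESA*, 2012.

[KŽ10] V. Kolmogorov and S. Živný. Generalising tractable VCSPs defined by symmetric tournament pair multimorphisms. arXiv:1008.3104, 2010.

[KŽ13] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[Man17] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

[Ope26] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings 41st FOCS*, 2000.

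[RRS19] A. Rafiey, A. Rafiey, and T. Santos. Toward a dichotomy for approximation of $H$-coloring. In *Proceedings 46th ICALP*, 2019. arXiv:1902.02201.

[RS10] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In *Proceedings 42nd STOC*, 2010.

[Tak10] R. Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In *Proceedings 27th STACS*, 2010. arXiv:0708.3226.
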